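# Dependence of the minimax error on the dimension for noiseless regression estimation problems with unknown design measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $(p,C)$-smooth function $m:\mathbb R^d\to\mathbb R$ is observed without noise at $n$ points, which may be chosen adaptively and at random. It is to be estimated in $L_1(\mu)$, where $\mu$ is an unknown probability measure on $[0,1]^d$ with density at most $e^s$. The minimax rate is known to be $n^{-p/d}$. For $n\ge(2d)^{cd}$, the joint dependence of the constant in this rate on $d$ and $s$ is determined up to a logarithmic factor. Here $c$ and all suppressed factors depend only on $p$.

For $p=k+\beta$ with an integer $k\ge2$ and $0<\beta\le1$, and for $1\le s\le d$, an estimate with random design achieves the error $C\,s^{k/2}(s/\sqrt d)^{\beta}\,n^{-p/d}$. No estimate improves on this by more than a factor $\min\{s,\log(ed/s)\}^p$, even if $\mu$ is known. Corresponding results hold for $p\le2$. For the equidistant design and $p>2$, the best constant is instead $C(d+s^{p/2})$, up to a factor $\log(ed/s)^{p/2}$.

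*AMS classification:* Primary 62G08; secondary 41A63, 65D15.

*Key words and phrases:* high dimension, $L_1$ error, minimax lower bound, multiple packing, noiseless regression, random design.

## 1 Introduction

The subject of this article is the recovery of a smooth function $m:\mathbb R^d\to\mathbb R$ from exact function values when $d$ is large. A *deterministic estimate* selects at most $n$ design points $z_1,z_2,\ldots\in\mathbb R^d$, each as a function of the values of $m$ at the preceding ones. From the observed values it computes a measurable function $m_n$. A general *estimate* is a deterministic estimate drawn at random, independently of $m$. Its error is

$$\int|m_n(x)-m(x)|\,\mu(dx),\tag{1}$$

where the probability measure $\mu$ is not known to the estimate. This error is assumed to be a random variable for each $m$. The criterion arises when $m_n$ replaces $m$ in a simulation model with input distribution $\mu$ (cf. Devroye, Felber and Kohler (2013)).

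**Definition 1** *Let $p=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$, and let $C>0$. The class $\mathcal F^{(p,C)}$ of $(p,C)$-smooth functions consists of all $k$ times continuously differentiable $m:\mathbb R^d\to\mathbb R$ with*

$$|\partial^\alpha m(x)-\partial^\alpha m(z)|\le C\,\|x-z\|^\beta\qquad(x,z\in\mathbb R^d,\ |\alpha|=k),$$

*where $\|\cdot\|$ is the Euclidean norm.*

Kohler (2014) proved that the minimax rate of (1) is $n^{-p/d}$. His upper bound uses an equidistant design and holds for every $\mu$ on $[0,1]^d$. His lower bound uses the uniform distribution $\lambda$ on $[0,1]^d$ and covers random designs. So neither the regularity of $\mu$ nor randomization affects the rate.

The constants in his two proofs, however, differ by a factor exponential in $d$. This matters, since a factor $d^\gamma$ in the error changes the sample size needed for a given accuracy by the factor $d^{\gamma d/p}$.

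To see how far these bounds can be improved, the gap between "uniform" and "arbitrary" is filled by a scale of classes. For $0\le s<\infty$ let $\mathcal M_s$ be the set of all probability measures $\mu\le e^s\lambda$, and let $\mathcal M_\infty$ be the set of all probability measures on $[0,1]^d$. The quantity of interest is

$$R_n(s)=\inf_{m_n}\ \sup_{\mu\in\mathcal M_s}\ \sup_{m\in\mathcal F^{(p,C)}}\mathbf E\int|m_n(x)-m(x)|\,\mu(dx).\tag{2}$$

For related classes, the dependence on $d$ has been studied at the two ends of this scale.

- For functions with partial derivatives up to order $r$ bounded by one, Hinrichs, Novak, Ullrich and Woźniakowski (2017) showed that the constant for deterministic integration is of order $d$.
- For deterministic recovery of the same functions in the supremum norm, Krieg (2019a) obtained the order $d^{r/2}$ for even $r$. For odd $r\ge3$ he obtained the bounds $d^{r/2}$ and $d^{(r+1)/2}$.
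- For periodic Sobolev Hilbert spaces, Kühn, Sickel and Ullrich (2014) determined the constants for $L_2$ approximation from linear functionals. Krieg (2019b) showed that random function values are essentially as powerful for such problems.

We are not aware of results for the range between the two ends.

In this article the whole range is treated. For $s\in[0,\infty]$ put

$$\bar s=\min\{\max\{s,1\},d\},\qquad \ell(s)=\log(ed/\bar s),$$

and

$$a(s)=\begin{cases}(\bar s/\sqrt d)^\beta&\text{if }k=0,\\ \bar s\cdot\min\{1,\bar s/\sqrt d\}^\beta&\text{if }k=1,\\ \bar s^{\,k/2}\cdot(\bar s/\sqrt d)^\beta&\text{if }k\ge2.\end{cases}\tag{3}$$

It is shown that for $n\ge(2d)^{cd}$ and all $s\in[0,\infty]$

$$c^{-1}\,C\,a\big(\bar s/\ell(s)\big)\,n^{-p/d}\ \le\ R_n(s)\ \le\ c\,C\,a(s)\,n^{-p/d},\tag{4}$$

where $c$ depends only on $p$. The two sides differ by at most a constant times $\min\{\bar s,\ell(s)\}^p$. Thus (4) gives the exact order for bounded $s$ and for $s$ at least proportional to $d$, and it gives the exact power of $d$ for every $s=d^\sigma$.

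The constant tends to zero like $d^{-\beta/2}$ for bounded densities, grows polynomially in $s$, and saturates at $s=d$. The upper bound is achieved by one non-adaptive estimate for all $s$. The lower bound holds for adaptive estimates which know $\mu$. It is also shown that the equidistant design has a different profile, which is determined up to a logarithmic factor as well.

The following notation is used. The letters $c,c_1,c_2,\ldots$ denote positive constants which depend only on $p$, and $c$ may change from one occurrence to the next. The components of $x\in\mathbb R^d$ are $x^{(1)},\ldots,x^{(d)}$, and $|x|_1$ is the sum of their absolute values. The volume of a set $A$ is $|A|$, and $\|f\|_{\infty,A}$ is the supremum of $|f|$ on $A$. A function is $K$-periodic if it has period $K$ in each variable. For such a function $g$, the norm $\|g\|_q$ and the Fourier coefficients $\hat g(\xi)$, $\xi\in(2\pi/K)\mathbb Z^d$, refer to the uniform distribution on $[0,K]^d$.

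The function $a$ is nondecreasing and satisfies

$$a(ts)\le t^pa(s)\quad(t\ge1),\qquad a(\infty)\le d^p\,a(0).\tag{5}$$

A function $v$ on a convex set with $|v|\le A$ and Lipschitz constant $B$ satisfies

$$|v(x)-v(z)|\le(2A)^{1-\beta}B^\beta\,\|x-z\|^\beta.\tag{6}$$

Section 2 defines the estimates and states the results, and Section 3 proves them.

## 2 Main results

Throughout, $p=k+\beta$ and $C$ are as in Definition 1, and $d\in\mathbb N$ is arbitrary. For the upper bounds we assume

$$n\ge(2d)^{c_2d}\tag{7}$$

and put $K=\lfloor n^{1/d}/c_1\rfloor$. The constants $c_1\ge4$ and $c_2$ are fixed in the proofs, first $c_1$ and then $c_2$.

We begin with an equidistant design in the slightly enlarged cube $[-\frac1{2d},1+\frac1{2d}]^d$. Let $x_0$ be the vertex of this cube with negative components, and let $h=(1+1/d)/K$. We observe $m$ at the $(K+1)^d\le n/2$ points $x_0+hj$, $j\in\{0,\ldots,K\}^d$. Let $\tilde m_n$ be any $(p,C)$-smooth function which takes the observed values at these points, selected on the basis of these values only.

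**Theorem 1** *Assume (7). For every $s\in[0,\infty]$, every $\mu\in\mathcal M_s$ and every $m\in\mathcal F^{(p,C)}$,*

$$\int|\tilde m_n(x)-m(x)|\,\mu(dx)\le c_3\,C\,n^{-p/d}\cdot\begin{cases}d^{p/2}&\text{if }p\le1,\\ d&\text{if }1<p\le2,\\ d+(\bar s\,\ell(s))^{p/2}&\text{if }p>2.\end{cases}$$

Next we correct $\tilde m_n$ by means of random observations. Choose a smooth $\chi_0:\mathbb R\to[0,1]$ which equals one on $[0,1]$, vanishes outside $[-\frac1{4d},1+\frac1{4d}]$ and satisfies $|\chi_0^{(j)}|\le c\,d^j$ for $j\le k+1$. Put $\chi(x)=\prod_i\chi_0(x^{(i)})$. Let $F$ be the $K$-periodic function with

$$F(u)=\frac{\big(\chi\cdot(m-\tilde m_n)\big)(x_0+hu)}{6Ch^p}\qquad(u\in[0,K]^d).\tag{8}$$

Let $\mathcal G$ be the set of all $K$-periodic $(p,1)$-smooth functions which vanish on $\mathbb Z^d$. By Lemmas 1 and 2 below, $\mathcal G$ is uniformly bounded and equicontinuous. Hence it has a finite subset $\mathcal G_n$ which is $1/n$-dense in the supremum norm.

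Draw $N=\lfloor n/2\rfloor$ independent points $U_j$ uniformly from $[0,K]^d$, and observe $m$ at $x_0+hU_j$. On the set of frequencies

$$\Omega=\Big\{\xi\in(2\pi/K)\mathbb Z^d:\ \sum_{i=1}^d\log\big(1+(\xi^{(i)})^2\big)\le d\Big\}$$

compute

$$\tilde F(\xi)=\frac1N\sum_{j=1}^NF(U_j)\,e^{-\mathrm i\langle\xi,U_j\rangle}.$$

Let $F_n$ be the first element of $\mathcal G_n$, in a fixed order, which minimizes $\sum_{\xi\in\Omega}|\hat g(\xi)-\tilde F(\xi)|^2$ over $g\in\mathcal G_n$. Define

$$m_n(x)=\tilde m_n(x)+6Ch^p\,F_n\big((x-x_0)/h\big).$$

This estimate uses $p$ and $C$, but neither $s$ nor $\mu$. No claim is made about its computational cost.

**Theorem 2** *Assume (7). For every $s\in[0,\infty]$, every $\mu\in\mathcal M_s$ and every $m\in\mathcal F^{(p,C)}$, the estimate $m_n$ defined above satisfies*

$$\mathbf E\int|m_n(x)-m(x)|\,\mu(dx)\le c_4\,C\,a(s)\,n^{-p/d}.$$

Our central result is that Theorem 2 can be improved by at most a logarithmic factor.

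**Theorem 3** *Let $n\ge d^{2d}$ and $s\in[0,\infty]$. There is a measure $\mu\in\mathcal M_s$, depending only on $n$, $d$, $p$ and $s$, such that every estimate $m_n$ satisfies*

$$\sup_{m\in\mathcal F^{(p,C)}}\mathbf E\int|m_n(x)-m(x)|\,\mu(dx)\ge c_5\,C\,a\big(\bar s/\ell(s)\big)\,n^{-p/d}.$$

Theorems 2 and 3 together give (4). The usual construction with disjoint bumps does not suffice for Theorem 3 when $s$ is small compared with $d$, because disjoint congruent balls fill only an exponentially small fraction of space. We use overlapping bumps with controlled multiplicity instead.

The last theorem shows what is lost with deterministic designs.

**Theorem 4** *a) For every $n\in\mathbb N$ and every deterministic estimate $m_n$,*

$$\sup_{m\in\mathcal F^{(p,C)}}\int|m_n(x)-m(x)|\,\lambda(dx)\ge c_6\,C\,n^{-p/d}\cdot\begin{cases}d^{p/2}&\text{if }p\le1,\\ d&\text{if }p>1.\end{cases}$$

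*b) Let $p>2$, $n\ge d^{2d}$ and $s\in[0,\infty]$. Let $m_n$ be a deterministic estimate whose design is a fixed product $Z_1\times\cdots\times Z_d$ of sets with at most $n^{1/d}$ elements each. Then*

$$\sup_{\mu\in\mathcal M_s}\ \sup_{m\in\mathcal F^{(p,C)}}\int|m_n(x)-m(x)|\,\mu(dx)\ge c_7\,C\,(d+\bar s^{\,p/2})\,n^{-p/d}.$$

For $p\le2$, Theorem 1 is therefore optimal among deterministic estimates for all $s$. For $p>2$ it is optimal among them if $s\le d^{2/p}/\log(ed)$ or, by Theorem 3, if $s\ge d$. Among the product designs of part b) it is optimal for all $s$ up to the factor $\ell(s)^{p/2}$.

As an example, let $p=4$ and $1\le s\le d$. Up to logarithmic factors, the best constant is $d+s^2$ for the equidistant design and $s^{5/2}/\sqrt d$ for arbitrary designs.

Two questions are left open. We do not know whether the logarithmic gap in (4) can be closed. We also do not know the optimal constant for general deterministic designs if $p>2$ and $d^{2/p}\ll s\ll d$.

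## 3 Proofs

### 3.1 Proof of Theorem 1

We first record inequalities of Landau–Kolmogorov type whose constants do not depend on $d$.

**Lemma 1** *Let $f$ be $(p,1)$-smooth, $|\alpha|\le k$, $r>0$ and $1\le q\le\infty$.*

*a) If $Q$ is an axis-parallel cube of side length at least $2kr$, then*
$$\|\partial^\alpha f\|_{\infty,Q}\le c\,\big(r^{-|\alpha|}\|f\|_{\infty,Q}+r^{p-|\alpha|}\big).$$

*b) If $f$ is $K$-periodic, then $\|\partial^\alpha f\|_q\le c\,(r^{-|\alpha|}\|f\|_q+r^{p-|\alpha|})$.*

*c) Let $f$ be $K$-periodic and $k\ge2$. Let $\mathcal N(u)=\|u*\nu\|_q$ for a finite signed measure $\nu$. Then*
$$\mathcal N(\partial_i^2f)\le c\,\big(r^{-2}\mathcal N(f)+r^{k-2}\mathcal N(\partial_i^kf)\big).$$

**Proof.** For $1\le j\le k$ choose weights with $\sum_{l=0}^kw_{j,l}P(l)=P^{(j)}(0)$ for all polynomials $P$ of degree at most $k$. Apply these formulas at $x$, with step $r$ or $-r$, in each of the variables occurring in $\alpha$. The result is a linear combination of at most $(k+1)^k$ function values with coefficients bounded by $c\,r^{-|\alpha|}$. It is exact for the Taylor polynomial of degree $k$ at $x$.

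At most $k$ variables vary, so the Taylor remainder at the points used is at most $c\,r^p$. This gives b). It also gives a) if the signs of the steps are chosen so that the points lie in $Q$.

Part c) is trivial for $k=2$. For $k>2$, Taylor's formula with integral remainder gives

$$\partial_i^2f(x)=r^{-2}\sum_{l=0}^kw_{2,l}\,f(x+lre_i)+r^{k-2}\int_0^k\partial_i^kf(x+tre_i)\,w(t)\,dt,$$

where $e_i$ is the $i$-th unit vector and $|w|\le c$. The claim follows from the translation invariance of $\mathcal N$. $\square$

**Lemma 2** *There is a constant $c_8$ with the following property. If $K\ge c_8\sqrt d$ is an integer, $Q=[0,K]^d$, and $f$ is $(p,1)$-smooth and vanishes on $\mathbb Z^d\cap Q$, then $\|f\|_{\infty,Q}\le c\,a(\infty)$. Moreover, $\|g\|_\infty\le c\,a(\infty)$ for all $g\in\mathcal G$ and every period $K\in\mathbb N$.*

**Proof.** For $k=0$ we have $|f|\le(\sqrt d)^p=a(\infty)$ on $Q$.

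For $k\ge1$ let $I_i$ be piecewise linear interpolation at the integers in the $i$-th variable. It does not increase $\|\cdot\|_{\infty,Q}$, and $I_1\cdots I_df=0$ on $Q$. Telescoping gives

$$\|f\|_{\infty,Q}\le\sum_{i=1}^d\|f-I_if\|_{\infty,Q}.$$

For $k=1$ each summand is at most one, and $a(\infty)=d$. For $k\ge2$ each summand is at most $\|\partial_i^2f\|_{\infty,Q}/8$. Lemma 1 a), with $r^2$ a sufficiently large multiple of $d$, then yields

$$\|f\|_{\infty,Q}\le\tfrac12\|f\|_{\infty,Q}+c\,d^{p/2}.$$

For $g\in\mathcal G$ apply the first assertion on a large cube. $\square$

Reduction to second derivatives along the axes also underlies the bound of Krieg (2019a) for even smoothness. The proof above uses $f$ only on $Q$, and its smoothness only along the axes. It therefore extends his upper bound to odd smoothness $r\ge3$ and error tolerances at most one.

**Lemma 3** *If $c_2$ is large enough, then (7) implies that the function $F$ in (8) belongs to $\mathcal G$.*

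**Proof.** For large $c_2$ we have $K\ge\max\{c_8\sqrt d,2k\}$, $dh\le1$ and

$$h\le4c_1n^{-1/d}\le4c_1(2d)^{-c_2}.\tag{9}$$

The function $f(u)=(m-\tilde m_n)(x_0+hu)/(2Ch^p)$ is $(p,1)$-smooth and vanishes on $\mathbb Z^d\cap[0,K]^d$. By Lemma 2 and Lemma 1 a) with $r=1$, its partial derivatives of order at most $k$ are bounded by $c\,d^p$ on $[0,K]^d$. The partial derivatives of $\psi(u)=\chi(x_0+hu)$ of orders $1,\ldots,k+1$ are bounded by $c\,dh$.

For $|\alpha|=k$ write $\partial^\alpha(\psi f)=\psi\,\partial^\alpha f+v$. By Leibniz's rule, $v$ and its first partial derivatives are bounded by $c\,d^{p+1}h$ on $[0,K]^d$. By (6), the Hölder constant of $\partial^\alpha(\psi f)$ on this cube is at most

$$1+c\,d^p(d^{3/2}h)^\beta+c\,d^{p+2}h.$$

By (9), this is at most $3/2$ for large $c_2$.

Since $\psi f$ vanishes near the boundary of the cube, periodic extension at most doubles the Hölder constant. To see this, cut the segment between two points where it leaves the first period cell and where it enters the last one. As $F=\psi f/3$ on $[0,K]^d$, the assertion follows. $\square$

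**Lemma 4** *If $p>2$, $g\in\mathcal G$ and $q\ge2$ is an even integer, then $\|g\|_q\le c\,\big(d+(\bar q\,\ell(q))^{p/2}\big)$.*

**Proof.** By Lemma 2 we may assume that $q/d$ is smaller than any given constant depending on $p$. In particular, $q\le d$. Write $\ell=\ell(q)$ and $B=c_9(d+(q\ell)^{p/2})$ with a large constant $c_9\ge1$.

For a $K$-periodic function $v$ of one variable let $|v|_q^q=K^{-1}\sum_{j=1}^Kv(j)^q$. We claim that every such $v$ which is $(p,1)$-smooth satisfies

$$\|v\|_q^q+B^q\le e^{cq/d}\,\big(|v|_q^q+B^q\big).\tag{10}$$

Applying (10) to $g$ in one variable after another, and using $g=0$ on $\mathbb Z^d$, gives $\|g\|_q^q\le e^{cq}B^q$. So it remains to prove (10).

Fix a real Schwartz function $\phi$ whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Then $u=v*\phi$ is a real, $(p,c)$-smooth trigonometric polynomial with frequencies in $[-1,1]$. All moments of $\phi$ of positive order vanish, so $\|u-v\|_\infty\le c$. Furthermore,

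$$u^{(k+1)}(x)=\int\big(v^{(k)}(x-t)-v^{(k)}(x)\big)\phi'(t)\,dt$$

is bounded by $c$. By Bernstein's inequality, the same bound holds for all $u^{(j)}$ with $j>k$.

Put $A=\max\{\|v\|_q,B\}\ge d$ and $\delta=A^{-1/p}$. For large $c_9$ we have $\delta\ell\le1$. Lemma 1 b) with $r=1/\delta$ gives $\|u^{(j)}\|_q\le cA\delta^j$ for $1\le j\le k$. We expand $u(x\pm\mathrm i\ell)$ in its Taylor series at $x$. Using $e^\ell=ed/q\le eA/q$, we obtain

$$\|\operatorname{Re}u(\cdot\pm\mathrm i\ell)\|_q\le A\,(1+c\,\delta^2\ell^2+c/q),\qquad\|\operatorname{Im}u(\cdot\pm\mathrm i\ell)\|_q\le cA\,(\delta\ell+1/q).$$

The triangle inequality in $L_{q/2}$ yields $\|u(\cdot\pm\mathrm i\ell)\|_q^2\le A^2(1+c\,\delta^2\ell^2+c/q)$. Since $q\delta^2\ell\le c_9^{-2/p}$, it follows for large $c_9$ that

$$\|u(\cdot\pm\mathrm i\ell)\|_q^q\le c\,A^qe^\ell.$$

By a shift of the contour, the Fourier coefficient of $u^q$ at $2\pi j$ is at most $c\,A^qe^{\ell-2\pi|j|\ell}$ in absolute value. The sum of these coefficients over the integers $j\ne0$ equals $|u|_q^q-\|u\|_q^q$. Hence

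$$\big|\,|u|_q^q-\|u\|_q^q\,\big|\le c\,A^qe^{-\ell}\le c\,A^q\,q/d.$$

In particular, both norms of $u$ are at most $A(1+c/d)$.

Replacing $u$ by $v$ changes each norm by at most $c\le cA/d$, and so changes its $q$-th power by at most $c\,A^qq/d$. Therefore

$$\|v\|_q^q\le|v|_q^q+c\,\frac qd\,\big(\|v\|_q^q+B^q\big).$$

Only $q\le d$ has been used so far. For $cq/d\le1/2$ the last inequality implies (10). $\square$

**Proof of Theorem 1.** Let $g$ be continuous and $K$-periodic, let $\mu\in\mathcal M_s$ and let $q\ge\max\{s,1\}$. Hölder's inequality and $(1+1/d)^d\le e$ give

$$\int\big|g\big((x-x_0)/h\big)\big|\,\mu(dx)\le e^2\,\|g\|_q.\tag{11}$$

On $[0,1]^d$ we have $m(x)-\tilde m_n(x)=6Ch^pF((x-x_0)/h)$, and $F\in\mathcal G$ by Lemma 3.

If $p\le2$ or $s=\infty$, use (11) with $q=\infty$, together with Lemma 2. Otherwise let $q$ be the smallest even integer not below $\max\{s,2\}$. Then $\bar q\le3\bar s$ and $\ell(q)\le\ell(s)$, and Lemma 4 applies. In both cases (9) completes the proof. $\square$

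### 3.2 Proof of Theorem 2

Let $Z$ be a standard normal vector in $\mathbb R^d$, and let $P_tu(x)=\mathbf E\,u(x+\sqrt{2t}\,Z)$. We use Gaussian concentration in the following form: if $f$ is $1$-Lipschitz and $q\ge2$, then $f(Z)-\mathbf Ef(Z)$ has $L_q$ norm at most $c\sqrt q$, whatever $d$ is (cf. Theorem 5.6 in Boucheron, Lugosi and Massart (2013)). The next proof is a two-step version of the forward–backward decomposition of Lyons and Zheng (1988).

**Lemma 5** *If $u$ is $K$-periodic and $|u(x)-u(z)|\le\|x-z\|^\beta$ for all $x,z$, then $\|u-P_tu\|_q\le c\,(qt)^{\beta/2}$ for $t>0$ and $2\le q<\infty$.*

**Proof.** First let $\beta=1$. Let $X$ be uniform on the torus $(\mathbb R/K\mathbb Z)^d$ and independent of $Z$, and let $X'=X+\sqrt t\,Z$. Then $X'$ is also uniform and independent of $Z$. Write

$$u(X)-P_tu(X)=\big[u(X)-P_{t/2}u(X')\big]+\big[P_{t/2}u(X')-P_tu(X)\big].$$

Given $X'$, the first bracket is a centered $\sqrt t$-Lipschitz function of $Z$. Given $X$, so is the second. Hence both have $L_q$ norm at most $c\sqrt{qt}$.

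For general $\beta$ let $r=\sqrt{qt}$ and $u_r(x)=\inf_z\,(u(z)+r^{\beta-1}\|x-z\|)$. This function is $K$-periodic and $r^{\beta-1}$-Lipschitz, and $0\le u-u_r\le r^\beta$. Apply the first case to $u_r$. $\square$

Let $\Pi$ be the orthogonal projection onto the frequencies in $\Omega$, and put $\kappa=\log(12\cdot2^p)$. The following lemma is the main step. Smoothing of functions without low frequencies was studied on the discrete cube by Mendel and Naor (2014). Here all exponents $q$ are treated simultaneously, which avoids a logarithmic loss.

**Lemma 6** *If $g\in\mathcal G$ and $\|\Pi g\|_2\le e^{-\kappa d}a(0)$, then $\|g\|_q\le c\,a(q)$ for all $q\in[2,\infty]$.*

**Proof.** Let $\Theta=\max\{1,\sup_{q\ge2}\|g\|_q/a(q)\}$, which is finite. For $q\ge d$, Lemma 2 gives $\|g\|_q\le c\,a(q)$. Now let $2\le q\le d$ and $t=\kappa q/d$.

Let $\zeta$ be the difference of two independent gamma variables with shape $t$ and scale one. Its characteristic function is $(1+\xi^2)^{-t}$, and

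$$\mathbf E\zeta=0,\qquad\mathbf E|\zeta|\le2t,\qquad\mathbf E\zeta^2=2t.$$

Put $S_{t,i}u(x)=\mathbf E\,u(x+\zeta e_i)$, $S_t=S_{t,1}\cdots S_{t,d}$ and $\Delta=(I-P_t)(I-S_t)$. We bound $\Delta g$ and $g-\Delta g$ separately.

Let $\mathcal N(u)=\|u-P_tu\|_q$. This seminorm is translation invariant and at most $2\|u\|_q$. Telescoping gives

$$\|\Delta g\|_q=\mathcal N(g-S_tg)\le\sum_{i=1}^d\mathcal N(g-S_{t,i}g).\tag{12}$$

If $k=0$, then $\|\Delta g\|_q\le2\mathcal N(g)\le c\,(qt)^{\beta/2}$ by Lemma 5.

If $k=1$, each summand in (12) is at most $\mathbf E|\zeta|\cdot\mathcal N(\partial_ig)\le c\,t\,(qt)^{\beta/2}$, again by Lemma 5. By Taylor's formula and Hölder's inequality, it is also at most $2\,\mathbf E|\zeta|^p\le4t$. Hence

$$\|\Delta g\|_q\le c\,td\,\min\{1,(qt)^{\beta/2}\}.$$

If $k\ge2$, each summand is at most $t\,\mathcal N(\partial_i^2g)$. By Lemma 1 c) and Lemma 5,

$$\|\Delta g\|_q\le c\,td\,\big(r^{-2}\|g\|_q+r^{k-2}(qt)^{\beta/2}\big)\qquad(r>0).$$

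Choosing $r^2=4c\,td$ with this constant $c$ gives the bound $\frac14\|g\|_q+c\,(td)^{k/2}(qt)^{\beta/2}$.

Since $td=\kappa q$ and $qt=\kappa q^2/d$, in all three cases

$$\|\Delta g\|_q\le\tfrac14\|g\|_q+c\,a(q).\tag{13}$$

The operator $I-\Delta=P_t+S_t-P_tS_t$ has norm at most three on every $L_q$. Its Fourier multiplier takes values in $[0,1]$ and is at most $2\prod_i(1+(\xi^{(i)})^2)^{-t}$. Outside $\Omega$ it is therefore at most $2e^{-td}=2e^{-\kappa q}$. Consequently,

$$\|g-\Delta g\|_2\le\|\Pi g\|_2+2e^{-\kappa q}\|g\|_2\le3e^{-\kappa q}\,\Theta\,a(2q),\qquad\|g-\Delta g\|_{2q}\le3\,\Theta\,a(2q).$$

Hölder's inequality gives $\|u\|_q\le\|u\|_2^{\vartheta}\|u\|_{2q}^{1-\vartheta}$ with $\vartheta=1/(q-1)$. Together with (5), this yields

$$\|g-\Delta g\|_q\le3e^{-\kappa}2^p\,\Theta\,a(q)=\tfrac14\Theta\,a(q).$$

Adding (13), we obtain $\|g\|_q\le(\Theta/2+c)\,a(q)$ for all $q\ge2$. Hence $\Theta\le c$. $\square$

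**Proof of Theorem 2.** The number of elements of $\Omega$ is at most

$$e^d\Big(\sum_{j\in\mathbb Z}\frac1{1+(2\pi j/K)^2}\Big)^d\le e^d(1+K/2)^d\le(2e/c_1)^d\,n.$$

By Lemmas 2 and 3 and by (5), $\|F\|_\infty\le c\,d^pa(0)$. Each $\tilde F(\xi)$ is unbiased for $\hat F(\xi)$ and has variance at most $\|F\|_\infty^2/N$. So $\eta^2=\sum_{\xi\in\Omega}|\tilde F(\xi)-\hat F(\xi)|^2$ satisfies

$$\mathbf E\eta^2\le c\,d^{2p}\,(2e/c_1)^d\,a(0)^2.$$

By Markov's inequality we can fix $c_1$, depending only on $p$, such that for all $d$

$$\mathbf P\{\eta>\tfrac12e^{-\kappa d}a(0)\}\le d^{-p}.$$

For large $c_2$ we also have $1/n\le\frac12e^{-\kappa d}a(0)$.

The function $g=(F_n-F)/2$ belongs to $\mathcal G$. Comparing $F_n$ with an element of $\mathcal G_n$ within distance $1/n$ of $F$ shows that $\|\Pi g\|_2\le\eta+1/n$. Thus Lemma 6 applies outside an event of probability at most $d^{-p}$. On that event we still have $\|g\|_\infty\le c\,d^pa(0)$. It follows that

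$$\mathbf E\|g\|_q\le c\,a(q)\qquad(2\le q\le\infty).$$

On $[0,1]^d$ we have $m_n(x)-m(x)=12Ch^pg((x-x_0)/h)$. Now use (11) with $q=\max\{s,2\}$, together with (5) and (9). $\square$

### 3.3 Proof of Theorem 3

The final step of the proof is the method of random signs, which goes back to Bakhvalov (1959) and is also used by Kohler (2014). The centers of the bumps are obtained by random selection and deletion, as in the theory of multiple packings (cf. Blinovsky (1999)). The main point is to combine the overlapping bumps in such a way that their derivatives do not add up.

*Step 1: a single bump.* Let $\tau\in[1/2,d]$ be a parameter, to be chosen in Step 5. Put $T=1$ if $k\le1$, and $T=\sqrt{2\tau}$ if $k\ge2$. Define

$$H(t)=T\sqrt{T^2+t^2}-T^2,\qquad G(x)=\sum_{i=1}^dH(x^{(i)}).$$

The function $H$ is even, $H(0)=0$ and $0\le H''\le1$. Hence $(H')^2\le2H$ and $\|\nabla G\|^2\le2G$. Scaling and $T\ge1$ give

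$$H(t)\ge|t|-1,\qquad|H^{(j)}|\le c\,T^{2-j}\quad(1\le j\le k+1).\tag{14}$$

Let $V=|\{G\le d\}|$. The set $\{G\le r\}$ is contained in $\{|x|_1\le r+d\}$, and $G$ is convex with $G(0)=0$. Therefore

$$V\le\frac{(4d)^d}{d!}\le(4e)^d,\qquad|\{G\le d+t\}|\le(1+t/d)^d\,V\le e^t\,V\quad(t\ge0).\tag{15}$$

Put

$$L=\lceil2\log(d/\tau)\rceil+k+5,\qquad M=\lceil e^L\rceil,\qquad\rho=\frac{e^{-(2\tau-1)(L+1)}}{40V}.$$

Then $L\tau\le(k+7)d$ and $M\le c\,d^2$, so $8M/\rho\le c^d$. Since $n\ge d^{2d}$, there is a constant $c_{10}$ such that $W=c_{10}n^{1/d}$ satisfies

$$W\ge8d^2,\qquad\rho\,W^d\ge8nM.\tag{16}$$

The bump is

$$b(x)=\Phi(G(x)),\qquad\Phi(r)=\Big(1+\frac{d-r}{L\tau}\Big)_+^L.$$

It is $k+1$ times continuously differentiable, and it vanishes where $G\ge d+L\tau$. We have $b\le e^{(d-G)/\tau}$, and $b\ge1$ holds if and only if $G\le d$. Write $b_y(x)=b(x-y)$.

*Step 2: the centers.* We show that there are a finite set $Y$ and disjoint Borel sets $D_y\subseteq[0,W]^d$, $y\in Y$, with the following properties.

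(i) At every $x\in\mathbb R^d$, at most $M$ of the functions $b_y$, $y\in Y$, are positive.

(ii) $|D_y|\le V$, and on $D_y$ we have $b_y\ge1$ and $\sum_{y'\in Y\setminus\{y\}}b_{y'}\le1$.

(iii) The union $D$ of the sets $D_y$ has volume at least $\rho VW^d/4$.

Let $\mathcal P$ be a Poisson process of intensity $\rho$ on $[0,W]^d$, and let $\delta=\tau/((L+1)d)\le1$. Call a point $y$ *close* to $\gamma\in\delta\mathbb Z^d$ if $G(\gamma-y)\le d+(L+1)\tau$. Delete a point of $\mathcal P$ if it is close to some $\gamma$ to which at least $M$ other points of $\mathcal P$ are close. Let $Y$ be the set of remaining points.

Suppose that $b_y(x)>0$, and let $\gamma$ be a nearest lattice point to $x$. Then $G(x-y)\le d+L\tau\le(L+1)d$. Since $\|\gamma-x\|\le\delta\sqrt d$, Taylor's formula gives

$$G(\gamma-y)-G(x-y)\le\delta\sqrt{2d\,G(x-y)}+\frac{d\delta^2}2\le\delta d\Big(\sqrt{2(L+1)}+\frac12\Big)\le\tau.$$

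Thus all $y$ with $b_y(x)>0$ are close to the same $\gamma$, and (i) follows from the deletion rule.

If $y$ is close to $\gamma$, then $|\gamma-y|_1\le(L+3)d$. Comparing volumes, we see that a given $y$ is close to at most

$$J=\big(2e(L+4)^2\,d/\tau\big)^d$$

lattice points. By (15), the number of points of $\mathcal P$ close to a given $\gamma$ is Poisson with mean $\nu\le e^{(L+1)(1-\tau)}/40$. It is at least $M$ with probability at most

$$(e\nu/M)^M\le e^{-\tau M}\le\exp(-d\,e^{L/2}),$$

where we used $e^{L/2}\ge d/\tau$. Since $L\ge5$, we have

$$\log(8J)\le d\,\big(\log(16e(L+4)^2)+L/2\big)\le d\,e^{L/2}.$$

Hence a point inserted into $\mathcal P$ at a fixed position is deleted with probability at most $1/8$.

For $y\in Y\cap[2d,W-2d]^d$ put

$$D_y=\Big\{x:\ G(x-y)\le d,\ \sum_{y'\in\mathcal P\setminus\{y\}}\min\{1,b_{y'}(x)\}<1\Big\},$$

and let $D_y$ be empty for the other $y\in Y$. These sets are disjoint, lie in $[0,W]^d$ and satisfy (ii).

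Splitting according to the values of $G$ and using (15), we get

$$\rho\int\min\{1,b\}\,dx\le\rho V\sum_{j=0}^{L-1}e^{-j+(j+1)\tau}\le\frac1{40}\sum_{j=0}^\infty e^{(1-j)/2}\le\frac18.$$

By Markov's inequality, for fixed $x$ the sum $\sum_{y'\in\mathcal P}\min\{1,b_{y'}(x)\}$ is at least one with probability at most $1/8$.

We now use the Mecke equation

$$\mathbf E\sum_{y\in\mathcal P}f(y,\mathcal P)=\rho\int_{[0,W]^d}\mathbf Ef(y,\mathcal P\cup\{y\})\,dy\qquad(f\ge0)$$

(cf. Theorem 4.1 in Last and Penrose (2017)). With the two probability bounds and (16), it gives

$$\mathbf E|D|\ge\tfrac34\,\rho\,V\,(W-4d)^d\ge\tfrac38\,\rho\,V\,W^d.$$

Fix a realization for which (iii) holds.

*Step 3: the functions.* For $\epsilon\in\{-1,1\}^Y$ put

$$\Sigma=1+\sum_{y\in Y}b_y,\qquad u_\epsilon=\frac{\sum_{y\in Y}\epsilon_yb_y}{\Sigma}.$$

We claim that $u_\epsilon$ is $(p,c/a(\tau))$-smooth. Let

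$$\sigma=\begin{cases}1/\tau&\text{if }k\le1,\\ 1/\sqrt\tau&\text{if }k\ge2,\end{cases}\qquad\omega=\begin{cases}1+\sqrt d/\tau&\text{if }k=1,\\ \sqrt d/\tau&\text{if }k\ne1,\end{cases}\qquad b^*=\sum_{j=0}^{k+1}b^{1-j/L}.$$

Note that $|\Phi^{(j)}(G)|\le\tau^{-j}b^{1-j/L}$ for $j\le k+1$.

For $1\le|\alpha|\le k$, the derivative $\partial^\alpha b$ is a sum of at most $c$ terms of the form

$$\Phi^{(j)}(G(x))\prod_{l=1}^jH^{(n_l)}(x^{(i_l)}),\qquad n_l\ge1,\quad n_1+\cdots+n_j=|\alpha|.$$

By (14), each term is bounded by $c\,\tau^{-j}T^{2j-|\alpha|}b^*\le c\,\sigma^{|\alpha|}b^*$.

Now differentiate such a term, or $b$ itself, in the direction of a unit vector $v$. If the derivative falls on $\Phi^{(j)}(G)$, the bound is multiplied by $\|\nabla G\|/\tau$, which is at most $c\sqrt d/\tau$ on the support of $b$. If it falls on another factor, which requires $k\ge1$, the bound is multiplied by $c/T\le c\,\omega$. Hence, for $0\le|\alpha|\le k$,

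$$|\partial^\alpha b|\le c\,\sigma^{|\alpha|}b^*,\qquad|\partial_v\partial^\alpha b|\le c\,\omega\,\sigma^{|\alpha|}b^*.$$

By (i), Hölder's inequality and $M\le2e^L$, we have for $j\le k+1$

$$\sum_{y\in Y}b_y^{1-j/L}\le M^{j/L}\Big(\sum_{y\in Y}b_y\Big)^{1-j/L}\le(2e)^j\,\Sigma.$$

So if $f$ is the numerator or the denominator of $u_\epsilon$, then

$$|\partial^\alpha f|\le c\,\sigma^{|\alpha|}\,\Sigma,\qquad|\partial_v\partial^\alpha f|\le c\,\omega\,\sigma^{|\alpha|}\,\Sigma\qquad(|\alpha|\le k).$$

For $|\alpha|=k$ the quotient rule now gives $|\partial^\alpha u_\epsilon|\le c\,\sigma^k$ and $\|\nabla\partial^\alpha u_\epsilon\|\le c\,\omega\,\sigma^k$. By (6), the Hölder constant of $\partial^\alpha u_\epsilon$ is at most $c\,\sigma^k\omega^\beta$. By (3), this is at most $c/a(\tau)$, which proves the claim.

Consequently, for a small constant $c_{11}$ and

$$A=c_{11}\,C\,a(\tau)\,W^{-p},$$

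all functions $m_\epsilon(x)=A\,u_\epsilon(Wx)$ belong to $\mathcal F^{(p,C)}$.

*Step 4: random signs.* Apply a deterministic estimate to $m_\epsilon$. Call $y\in Y$ *unseen* if $b_y(Wz_i)=0$ for all design points $z_i$. By (i), all but at most $nM$ points of $Y$ are unseen.

Suppose that $y$ is unseen, and reverse the sign $\epsilon_y$. By induction on $i$, neither the design points nor the observed values change. So $y$ remains unseen and $m_n$ stays the same. On $D_y/W$, however, (ii) shows that the two target functions differ by at least $2A/3$.

We pair these two sign vectors and use the triangle inequality. For uniformly distributed $\epsilon$ this gives

$$\mathbf E_\epsilon\int_{D/W}|m_n-m_\epsilon|\,dx\ge\frac A{3W^d}\,\mathbf E_\epsilon\sum_{y\text{ unseen}}|D_y|\ge\frac{A\,(|D|-nMV)}{3W^d}\ge\frac A6\,|D/W|.\tag{17}$$

The last step uses (iii) and (16). By averaging, (17) extends to general estimates, with an additional expectation on the left-hand side.

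*Step 5: the measure.* Write $\ell=\ell(s)$ and choose

$$\tau=\max\{1/2,\ \theta\,\bar s/\ell\}$$

with a small constant $\theta\le1/2$. We claim that $(2\tau-1)(L+1)\le s$. This is clear if $\tau=1/2$. Otherwise $1<\bar s\le s$ and $\log(d/\tau)\le(2+\log(1/\theta))\,\ell$. Therefore

$$2\tau(L+1)\le2\theta\,\big(k+11+2\log(1/\theta)\big)\,\bar s\le s,$$

provided that $\theta$ is small enough.

By (iii) it follows that $|D/W|\ge e^{-s}/160$. Choose a Borel set $D'$ with $D/W\subseteq D'\subseteq[0,1]^d$ and

$$|D'|=\max\{|D/W|,e^{-s}\}\le160\,|D/W|.$$

The uniform distribution $\mu$ on $D'$ belongs to $\mathcal M_s$ and does not depend on the estimate. By (17), for every estimate there is an $\epsilon$ with

$$\mathbf E\int|m_n(x)-m_\epsilon(x)|\,\mu(dx)\ge\frac A{960}.$$

Finally, $W=c_{10}n^{1/d}$, and $a(\tau)\ge\theta^p\,a(\bar s/\ell)$ by (5). This completes the proof. $\square$

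### 3.4 Proof of Theorem 4

Part a) adapts the construction of Hinrichs, Novak, Ullrich and Woźniakowski (2017) to the Euclidean Hölder condition. Let $\mathcal Z$ be the design which the estimate selects when all observed values are zero. We may assume that it is nonempty.

It suffices to find a nonnegative $(p,c)$-smooth function $f$ which vanishes on $\mathcal Z$ and is of the asserted order on half of $[0,1]^d$. Indeed, the functions $\pm(C/c)f$ then produce the same data, and the triangle inequality gives the claim.

Put $r=d\,n^{-1/d}/(4e)$ and $\varrho(x)=\min_{z\in\mathcal Z}|x-z|_1$. Since $n(2r)^d/d!\le2^{-d}$, we have $\varrho\ge r$ on at least half of $[0,1]^d$. For $p\le1$ take $f(x)=\min_{z\in\mathcal Z}\|x-z\|^p$, which is at least $(r/\sqrt d)^p$ there.

For $p>1$ put $\delta=r/(3d)$. Fix a probability density $\varphi$ supported in $[-1,1]$ which is the square of a smooth function. Then $\int(\varphi')^2/\varphi<\infty$. Define

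$$\phi(x)=\prod_{i=1}^d\delta^{-1}\varphi(x^{(i)}/\delta),\qquad f=\delta^{p-1}\,(\varrho-r/3)_+*\phi.$$

The support of $\phi$ lies in $\{|x|_1\le r/3\}$. Hence $f=0$ on $\mathcal Z$, and $f\ge d\,\delta^p$ where $\varrho\ge r$.

For $|\alpha|=k$ write $\alpha=e_i+\gamma$. Then $\partial^\alpha f$ is $\delta^{p-1}$ times the convolution of $\partial^\gamma\phi$ with a function bounded by one. For every unit vector $v$ we have

$$\int|\partial^\gamma\phi|\le c\,\delta^{1-k},\qquad\int|\partial_v\partial^\gamma\phi|\le c\,\delta^{-k}.$$

For the second bound, treat the at most $k-1$ coordinates occurring in $\gamma$ one at a time. The remaining coordinates contribute at most

$$c\,\delta^{-k}\,\mathbf E\Big|\sum_jv^{(j)}(\varphi'/\varphi)(\zeta_j)\Big|,$$

where the $\zeta_j$ are independent with density $\varphi$. The summands are independent and centered, so this expectation is at most $(\int(\varphi')^2/\varphi)^{1/2}$.

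Thus $\partial^\alpha f$ is bounded by $c\,\delta^\beta$ and has Lipschitz constant $c\,\delta^{\beta-1}$. By (6), $f$ is $(p,c)$-smooth. This proves a).

For b), part a) supplies the term $d$, and so we may assume that $s\ge1$. Put $j=\lfloor\bar s\rfloor$ and consider functions $m$ of the first $j$ variables only. For them the data are determined by at most $n'=\lceil n^{j/d}\rceil$ function values, and $j^{2j}\le n'\le2n^{j/d}$.

Theorem 3, applied in dimension $j$ with $j$ in place of $s$, provides a measure $\mu'$ on $[0,1]^j$ with density at most $e^j\le e^s$. For this measure, every estimate based on $n'$ values has worst-case error at least

$$c\,C\,j^{p/2}(n')^{-p/j}\ge c\,C\,\bar s^{\,p/2}\,n^{-p/d}.$$

Let $\mu\in\mathcal M_s$ be the product of $\mu'$ and the uniform distribution on $[0,1]^{d-j}$. Averaging $m_n$ over the last $d-j$ variables gives an estimate in dimension $j$, which we set to zero where the average is undefined. By Jensen's inequality, its error with respect to $\mu'$ does not exceed the error of $m_n$ with respect to $\mu$. This proves b). $\square$
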